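# Sharp Gap Bounds for Generalized Vector Quasi-Equilibrium Problems with Cone-Concave Lipschitz Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An existence theorem of Li, Teo, Yang and Wu for generalized vector quasi-equilibrium problems assumes proper quasi-concavity in the operator variable. If cone concavity is assumed instead, solutions may fail to exist, and we determine the worst possible gap. Suppose that the data are bounded below by $-M$ and that their Lipschitz constant times the radius of the feasible set is at most $\ell$. Over Hilbert spaces, the worst gap is exactly $\min_{k\in\mathbb N}\{(1-1/k)M+\ell k^{-3/2}\}$. For set-valued vector variational inequalities with compact convex values in Hilbert spaces, the worst gap at a weak solution is $\kappa\ell$, for an explicit constant $\kappa=0.7442\ldots$. Both bounds hold for all solid ordering cones and are approached by affine problems with the Pareto order. In an infinite-dimensional Banach space, and for $M\le\ell$, concavity improves the trivial bound if and only if the space has nontrivial type.

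**Key words:** generalized vector quasi-equilibrium problem, gap function, nonlinear scalarization function, sharp constant, Rademacher type

## 1. Introduction

Let $X$, $V$ and $Z$ be real locally convex Hausdorff spaces, let $E\subseteq X$ be nonempty, compact and convex, and let $D\subseteq Z$ be nonempty and compact. For $x\in X$, let $C(x)\ne V$ be a closed convex cone and let $e(x)\in\operatorname{int}C(x)$. Mappings $K:E\to2^E$, $Q:E\to2^D$ and $F:E\times D\times E\to2^V$ with nonempty values are given, and $\tilde K=\{x\in E\mid x\in K(x)\}$. We study the problem of finding $\bar x\in\tilde K$ and $\bar z\in Q(\bar x)$ such that

$$\text{(GVQEP1)}\qquad F(\bar x,\bar z,y)\cap-\operatorname{int}C(\bar x)=\emptyset,\quad\forall y\in K(\bar x).$$

If $\bar z$ is allowed to depend on $y$, then $\bar x$ is called a *weak solution*. When $D$ consists of continuous linear operators and $F(x,z,y)=z(y-x)$, the problem is a set-valued vector (quasi-)variational inequality, denoted by (VVI).

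In Ref. [13], Yang and Yao introduced real-valued gap functions for (VVI). In Ref. [10], Li, Teo, Yang and Wu used the scalarization function of Ref. [3] to define a gap function $g_1$ for (GVQEP1), and they proved an existence theorem in two steps. They first found a weak solution. They then turned it into a solution by Ha's minimax theorem [7], assuming that $F(x,\cdot,y)$ is properly quasi-concave. Weak solutions and solutions of related problems were later studied in Refs. [1, 11], in the former by means of Ferro's minimax theorem [5].

Proper quasi-concavity is a severe restriction. An affine mapping has this property only if any two of its values are comparable, so it usually fails even for (VVI). The natural substitute is concavity with respect to $C(x)$. But the scalarization of a cone-concave mapping need not be quasi-concave, and the minimax step then breaks down.

In this paper we measure exactly what is lost. Let $X$ be a Banach space and suppose that $F$ is bounded below by $-Me(x)$. Let $\ell$ bound the product of the radius of $K(x)$ and the Lipschitz constant of $F$ in $y$. Then every weak solution satisfies the trivial estimate $g_1\ge-\min\{M,\ell\}$. Define

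$$\Delta(M,\ell)=\min_{k=1,2,\dots}\Big\{\Big(1-\frac1k\Big)M+\frac{\ell}{k^{3/2}}\Big\},\qquad M,\ell>0. \tag{1}$$

The terms tend to $M$ from below, so the minimum exists and $\Delta(M,\ell)<M$. Under cone concavity and the other hypotheses of Theorem 4.1 in Ref. [10], we prove the following.

- In a Hilbert space, $g_1\ge-\Delta(M,\ell)$ at every weak solution. For all $M$ and $\ell$, there are affine problems whose maximum of $g_1$ is arbitrarily close to this bound.
- For (VVI) in a Hilbert space, with the radius measured from the weak solution, the sharp bound is $-\kappa\ell$, where $0.7442<\kappa<0.7443$.
- In an infinite-dimensional Banach space with $M\le\ell$, the trivial estimate can be improved uniformly if and only if the space has nontrivial type.

We know of no earlier estimates of this kind. Our estimates from below for $g_1$ use Maurey's sampling argument [12] and, for (VVI), Hoeffding's decomposition [8]. The third result is akin to Bruck's characterization of the convex approximation property [2]. In those approximation results, averages of sample points are available. Here multipliers and operators must be averaged separately, and the resulting cross terms prevent the error from tending to zero.

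Section 2 contains the hypotheses and the basic sampling inequality. The three results are proved in Sections 3, 4 and 5, respectively.

## 2. Preliminary Results

We use the following conditions. The first five are hypotheses (i)–(v) of Theorem 4.1 in Ref. [10], and the sixth replaces proper quasi-concavity.

- **(A1)** $V\setminus\operatorname{int}C(\cdot)$ is upper semi-continuous and $e$ is continuous.
- **(A2)** $K$ is continuous, $Q$ is upper semi-continuous, and both have compact convex values.
- **(A3)** $F$ is lower semi-continuous and has compact values.
- **(A4)** For each $x\in E$, some $z\in Q(x)$ satisfies $F(x,z,x)\cap-\operatorname{int}C(x)=\emptyset$.
- **(A5)** For $x,y_1,y_2\in E$, $z\in Q(x)$ and $t\in(0,1)$,
$$tF(x,z,y_1)+(1-t)F(x,z,y_2)\subseteq F(x,z,ty_1+(1-t)y_2)+C(x).$$
- **(A6)** For $x\in E$, $y\in K(x)$, $z_1,z_2\in Q(x)$ and $t\in(0,1)$,
$$F(x,tz_1+(1-t)z_2,y)\subseteq tF(x,z_1,y)+(1-t)F(x,z_2,y)+C(x).$$

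**DEFINITION 2.1** (see Refs. [3, 6, 10]). *Let $\xi_e(x,v)=\inf\{r\in\mathbb R\mid v\in re(x)-C(x)\}$ and $\phi(x,z,y)=\min_{v\in F(x,z,y)}\xi_e(x,v)$. For $x\in\tilde K$, put*

$$g_1(x)=\max_{z\in Q(x)}\ \inf_{y\in K(x)}\phi(x,z,y).$$

The maximum exists because $\phi(x,\cdot,y)$ is upper semi-continuous under (A3). Recall that $\xi_e(x,v)<r$ if and only if $v\in re(x)-\operatorname{int}C(x)$. Hence $g_1(x)\ge-\delta$ means that some $z\in Q(x)$ satisfies

$$\big(F(x,z,y)+\delta e(x)\big)\cap-\operatorname{int}C(x)=\emptyset,\quad\forall y\in K(x).$$

In particular, $x$ is a solution if and only if $g_1(x)\ge0$. We do not impose the boundary condition used in Theorem 3.1 of Ref. [10] to ensure that $g_1\le0$.

**THEOREM 2.1** (Ref. [10]). *If (A1)–(A5) hold, then (GVQEP1) has a weak solution.*

This is statement (9) in the proof of Theorem 4.1 of Ref. [10]. It is obtained there before proper quasi-concavity is used.

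From now on, $X$ is a Banach space. The topological hypotheses may refer to either its norm topology or its weak topology. At a point $x\in\tilde K$, we consider two conditions on the size of the data.

- **(L)** There are $a\in K(x)$ and $L,R>0$ with $LR\le\ell$ such that, for all $y,y'\in K(x)$ and $z\in Q(x)$,
$$\|y-a\|\le R\quad\text{and}\quad F(x,z,y')\subseteq F(x,z,y)-L\|y-y'\|e(x)+C(x).$$
- **(M)** $F(x,z,y)\subseteq-Me(x)+C(x)$ for all $z\in Q(x)$ and $y\in K(x)$.

**DEFINITION 2.2.** *An affine Pareto problem is a problem in finite-dimensional spaces with $V=\mathbb R^N$, $C\equiv\mathbb R^N_+$, $e\equiv(1,\dots,1)$, $K\equiv E$ and $Q\equiv D$, where $D$ is a polytope and $F$ is single-valued, independent of $x$, and affine in each of $z$ and $y$.*

Such a problem satisfies (A1)–(A3), (A5) and (A6), and $\phi=\max_iF_i$. (The minimum printed for $\xi_e$ in Remark 3.1 of Ref. [10] should be a maximum.) Let $\Sigma_N$ be the probability simplex of $\mathbb R^N$. Von Neumann's theorem gives

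$$g_1(x)=\max_{z\in D,\ \lambda\in\Sigma_N}\ \min_{y\in E}\ \sum_i\lambda_iF_i(z,y),\quad\forall x\in E. \tag{2}$$

In the next three lemmas, (A1)–(A6) hold and $x$ is a weak solution at which (L) holds. Put

$$\Lambda=\{\lambda\in V^*\mid\lambda\ge0\text{ on }C(x),\ \lambda(e(x))=1\},\qquad h(\lambda,z,y)=\min_{v\in F(x,z,y)}\lambda(v).$$

On $\Lambda\times Q(x)\times K(x)$, the function $h$ is concave in $\lambda$. By (A6), (A5) and (L), it is also concave in $z$, and convex and $L$-Lipschitz in $y$. We extend it to all $y\in X$ by $\inf_{y'\in K(x)}\{h(\lambda,z,y')+L\|y-y'\|\}$. The extension is convex and $L$-Lipschitz in $y$. Thus it is weakly lower semi-continuous and has subgradients at every point, all of norm at most $L$.

**LEMMA 2.1.** *For $z\in Q(x)$ and $y\in K(x)$, $\phi(x,z,y)=\max_{\lambda\in\Lambda}h(\lambda,z,y)$.*

*Proof.* Each $\lambda\in\Lambda$ satisfies $\lambda\le\xi_e(x,\cdot)$, so $h\le\phi$. Let $r=\phi(x,z,y)$. By (A5) with $y_1=y_2$, the set $F(x,z,y)+C(x)$ is convex. It is disjoint from the open convex set $re(x)-\operatorname{int}C(x)$. Hence some nonzero $\lambda\in V^*$ is at least as large on the first set as on the second. This functional is nonnegative on $C(x)$, so it is positive at $e(x)$. After normalization, $\lambda\in\Lambda$ and $h(\lambda,z,y)\ge r$. □

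**LEMMA 2.2.** *For each $\varepsilon>0$, there are a finite probability space $\Omega$ and elements $\lambda_\omega\in\Lambda$, $z_\omega\in Q(x)$, $u_\omega\in X^*$, $c_\omega\in\mathbb R$ $(\omega\in\Omega)$ such that $\|u_\omega\|\le L$, $\mathbb Ec=0$ and, with $d_\omega=u_\omega-\mathbb Eu$,*

$$h(\lambda_\omega,z_\omega,y)\ge-\varepsilon+c_\omega+\langle d_\omega,y-a\rangle,\quad\forall y\in K(x).$$

*Proof.* Since $x$ is a weak solution, Lemma 2.1 shows that the weakly open sets $\{y\mid h(\lambda,z,y)>-\varepsilon\}$ cover the weakly compact set $K(x)$. Choose a finite subcover, given by functions $h_\omega=h(\lambda_\omega,z_\omega,\cdot)$. The function $\max_\omega h_\omega$ attains its minimum over $K(x)$ at some $y^*$, and this minimum exceeds $-\varepsilon$.

Let $\Omega$ be the set of indices active at $y^*$. We use the optimality condition together with the formula for the subdifferential of a finite maximum. They give a probability on $\Omega$ and $u_\omega\in\partial h_\omega(y^*)$ such that $\langle\mathbb Eu,y-y^*\rangle\ge0$ on $K(x)$. Thus, for $y\in K(x)$,

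$$h_\omega(y)\ge-\varepsilon+\langle u_\omega,y-y^*\rangle\ge-\varepsilon+\langle d_\omega,y-y^*\rangle.$$

Take $c_\omega=\langle d_\omega,a-y^*\rangle$. □

**LEMMA 2.3.** *Let $p\in\Sigma_k$, $\omega_1,\dots,\omega_k\in\Omega$ and $z=\sum_jp_jz_{\omega_j}$. Then, for all $y\in K(x)$,*

$$\phi(x,z,y)\ge-\varepsilon+\sum_ip_i^2\big(c_{\omega_i}+\langle d_{\omega_i},y-a\rangle\big)+\sum_{i\ne j}p_ip_j\,h(\lambda_{\omega_i},z_{\omega_j},y). \tag{3}$$

*If (M) holds at $x$ and the $\omega_i$ are drawn independently from $\Omega$, then*

$$g_1(x)\ge-\varepsilon-\Big(1-\frac1k\Big)M-\frac R{k^2}\,\mathbb E\Big\|\sum_{i=1}^kd_{\omega_i}\Big\|. \tag{4}$$

*Proof.* Let $\lambda=\sum_ip_i\lambda_{\omega_i}$. Concavity of $h$ in each of its first two arguments gives

$$\phi(x,z,y)\ge h(\lambda,z,y)\ge\sum_{i,j}p_ip_jh(\lambda_{\omega_i},z_{\omega_j},y).$$

Applying Lemma 2.2 to the terms with $i=j$ yields (3). Under (M) we have $h\ge-M$ on $K(x)$. To get (4), put $p_i=1/k$, take the infimum over $y$, and then take expectations. □

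For $p\in\mathbb R^N_+$, we write $S_j=S_j(p)=\sum_ip_i^j$.

## 3. Gap Bounds for (GVQEP1) in Hilbert Spaces

In this section we show that (1) is the exact worst gap. The examples depend on the following inequality.

**LEMMA 3.1.** *Let $\ell>0$ and $\Gamma=1-\Delta(1,\ell)$. Then $S_2-\ell\sqrt{S_4}\le\Gamma S_1^2$ on $\mathbb R^N_+$.*

*Proof.* By homogeneity, it suffices to consider a maximizer $p$ of $f=S_2-\ell\sqrt{S_4}$ on $\Sigma_N$. If $p$ is uniform on $k$ coordinates, then $f(p)=1/k-\ell k^{-3/2}\le\Gamma$. We show that no other case occurs.

Put $\sigma=\ell/\sqrt{S_4(p)}$. The number $p_i-\sigma p_i^3$ is the same for all positive coordinates. By strict concavity, these coordinates take at most two values. Suppose that two values $r>s>0$ occur. Then $\sigma(r^2+rs+s^2)=1$, so

$$1-3\sigma r^2=-\sigma(r-s)(2r+s),\qquad1-3\sigma s^2=\sigma(r-s)(r+2s).$$

For every direction $\tau$ with $\sum_i\tau_i=0$ that is supported on the positive coordinates, maximality requires

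$$\tfrac12f''(p)[\tau,\tau]=\sum_i(1-3\sigma p_i^2)\tau_i^2+\frac{2\sigma}{S_4}\Big(\sum_ip_i^3\tau_i\Big)^2\le0.$$

If $s$ occurs twice, take $\tau=(1,-1)$ on those coordinates. The first sum is then positive. If $r$ occurs twice, take $\tau=(-1,-1,2)$ on coordinates with values $r,r,s$. The first sum is then $6\sigma s(r-s)>0$. Otherwise $p$ has exactly two positive coordinates, and $\tau=(1,-1)$ gives

$$\tfrac12f''(p)[\tau,\tau]=\sigma(r-s)^2\Big(\frac{2(r^2+rs+s^2)^2}{r^4+s^4}-1\Big)>0.$$

Each case is a contradiction. □

**THEOREM 3.1.** *Let $M,\ell>0$.*

(i) *Suppose that $X$ is a Hilbert space and (A1)–(A6) hold. Then every weak solution $x$ at which (L) and (M) hold satisfies*
$$g_1(x)\ge-\Delta(M,\ell).$$
*If (L) and (M) hold throughout $\tilde K$, such a point exists.*

(ii) *For each $N\ge2$, there is an affine Pareto problem in the Euclidean space $\mathbb R^N$ that satisfies (A1)–(A6), satisfies (L) and (M) at every point, and has*
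$$g_1(x)\le-\Delta(M,\ell)+\ell/\sqrt N,\quad\forall x\in E.$$

*Proof.* (i) In a Hilbert space, $\mathbb E\|d\|^2\le\mathbb E\|u\|^2\le L^2$. The vectors $d_{\omega_i}$ are independent and have mean zero, so $\mathbb E\|\sum_id_{\omega_i}\|\le L\sqrt k$. Insert this in (4), let $\varepsilon\to0$, and choose the best $k$. The last assertion follows from Theorem 2.1.

(ii) Multiplying $F$ by a positive number multiplies $M$, $\ell$, $\Delta$ and $g_1$ by that number. So we may assume $M=1$. Let

$$E=\Big\{y\in\mathbb R^N\ \Big|\ \sum_iy_i=0,\ \|y\|\le\ell,\ y_i\ge-1\ \forall i\Big\},\qquad D=\Sigma_N,$$

$$F_i(z,y)=z_i(1+y_i)-1,\quad i=1,\dots,N. \tag{5}$$

Then (M) holds, and (L) holds with $a=0$, $L=1$ and $R=\ell$. Every $x\in E$ has a coordinate $x_i\ge0$. The $i$th vertex $z$ of $D$ gives $F_i(z,x)=x_i\ge0$, which proves (A4).

Fix $z,\lambda\in\Sigma_N$ and put $p_i=\sqrt{\lambda_iz_i}$, so that $S_1(p)\le1$. We claim that there is $t\in[0,1]^N$ with

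$$\|t\|\le\ell\quad\text{and}\quad\sum_ip_i^2(1-t_i)\le\Gamma. \tag{6}$$

If $p$ has at most $\ell^2$ positive coordinates, let $t$ be the indicator of its support. Then (6) holds because $\Gamma>0$. Otherwise, by continuity, there is $r>0$ such that $\theta_i=\min\{1,p_i/r\}$ satisfies $S_4(\theta)=\ell^2$. Put $t_i=\theta_i^2$. Then $\|t\|=\ell$, and Lemma 3.1 gives

$$\sum_ip_i^2(1-t_i)=r^2\sum_i\theta_i^2(1-\theta_i^2)=r^2\Big(S_2(\theta)-\ell\sqrt{S_4(\theta)}\Big)\le\Gamma\big(rS_1(\theta)\big)^2\le\Gamma.$$

This proves (6).

Let $\bar t=N^{-1}\sum_it_i\le\ell/\sqrt N$ and $y_i=\bar t-t_i$. Then $y\in E$, and

$$\sum_i\lambda_iF_i(z,y)=\sum_ip_i^2(1-t_i+\bar t)-1\le\Gamma-1+\ell/\sqrt N.$$

The conclusion follows from (2). □

*Remark* 3.1. We have $\Delta(1,1)=(2+\sqrt2)/4=0.8535\ldots$. Since (5) is affine in $z$, no substitute for proper quasi-concavity that admits affine mappings can give a better constant than (1). Exact solvability fails already with two criteria. Indeed, take $N=2$ and $\ell=\sqrt2$ in (5). At $y=(z_2-z_1,z_1-z_2)$, both components of $F$ equal $2z_1z_2-1\le-1/2$.

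## 4. Gap Bounds for (VVI) in Hilbert Spaces

We now replace (M) by a condition at the point $a$ of (L).

- **(P)** $F(x,z,a)\subseteq C(x)$ for all $z\in Q(x)$.

For (VVI), this holds with $a=x$. Conditions (L) and (P) imply (M) with $M=\ell$, but the bound of Theorem 3.1 is then no longer sharp. For $p\in\mathbb R^N_+$, define

$$G(\beta,p)=(1-2\beta^2)(1-S_2)^2+\sum_i\big(p_i^2+2\beta p_i(1-p_i)\big)^2.$$

Let $p(t)=\big(\frac{1-t}3,\frac{1-t}3,\frac{1-t}3,t\big)$, and define $\kappa>0$ by

$$\kappa^2=\max_{0\le\beta\le1/\sqrt2}\ \min_{0\le t\le1/4}G(\beta,p(t)). \tag{7}$$

Fix a maximizer $\beta_*$ in (7).

**LEMMA 4.1.** *We have $0.7442<\kappa<0.7443$ and $0.42\le\beta_*\le0.44$.*

*Proof.* Expansion gives $27\,G(\beta,p(t))=P_0+P_1\beta-P_2\beta^2$, where

$$\begin{aligned}P_0&=13+20t-30t^2-52t^3+76t^4,\\P_1&=8-20t+12t^2+112t^3-112t^4,\\P_2&=8+64t-168t^2+112t^3-16t^4.\end{aligned}$$

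At $\beta=0.425$, this equals

$$14.955-0.06t+t^2(5.445-24.63t+31.29t^2).$$

The expression in parentheses decreases on $[0,1/4]$ and exceeds $1$ at $t=1/4$. Hence $27\kappa^2\ge14.9541>27(0.7442)^2$.

At $t=0.016$, we have $P_0<13.313$, $0<P_1<7.684$ and $P_2>8.981$. Hence

$$27\kappa^2\le P_0+P_1^2/(4P_2)<14.957<27(0.7443)^2.$$

Finally, if $\beta<0.42$, then $G(\beta,p(0))=(13+8\beta-8\beta^2)/27\le14.9488/27<\kappa^2$. If $\beta>0.44$, then $G(\beta,p(1/4))=(37+12\beta-36\beta^2)/64<0.552<\kappa^2$. □

**LEMMA 4.2.** *If $p\in\mathbb R^N_+$ and $S_1(p)\le1$, then $G(\beta_*,p)\ge\kappa^2$.*

*Proof.* Write $\beta=\beta_*$ and $\eta=1-2\beta>0$, so that

$$G=(1-2\beta^2)(1-S_2)^2+4\beta^2S_2+4\beta\eta S_3+\eta^2S_4.$$

We may assume that $N\ge4$ and that $p$ minimizes $G$ on the given set. Let $s=S_2(p)$. It suffices to show that $p$ equals some $p(t)$ with $t\in[0,1/4]$, up to order and zero coordinates.

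(a) *We have $1/4\le s\le1/3$.* Since $S_1\le1$, Hölder's inequality gives $S_3\ge s^2$ and $S_4\ge s^3$. Thus $G(\beta,p)\ge q(s)$, where

$$q(s)=(1-2\beta^2)(1-s)^2+4\beta^2s+4\beta\eta s^2+\eta^2s^3.$$

Also $q(1/3)=G(\beta,p(0))$ and $q(1/4)=G(\beta,p(1/4))$. By minimality, $q(s)\le\min\{q(1/3),q(1/4)\}$. The function $q$ is convex on $[0,\infty)$, and Lemma 4.1 gives

$$q'(1/3)=\frac{8\beta^2+4\beta-3}3>0,\qquad q'(1/4)=\frac{60\beta^2+20\beta-21}{16}<0.$$

This proves (a).

For the remaining steps, note that every $p'$ satisfies

$$G(\beta,p')-G(\beta,p)=\sum_i\big(\psi(p_i')-\psi(p_i)\big)+(1-2\beta^2)(S_2(p')-s)^2,$$

where $\psi(r)=\big(4\beta^2-2(1-2\beta^2)(1-s)\big)r^2+4\beta\eta r^3+\eta^2r^4$. The derivative $\psi'$ is strictly convex on $[0,\infty)$ and vanishes at $0$.

(b) *We have $S_1(p)=1$.* Otherwise $\psi'$ vanishes at every positive coordinate. By strict convexity, these coordinates are equal and $\psi''(0)<0$. If there are $k$ of them, then $1/4\le s<1/k$, so $k\le3$. Raising a zero coordinate to a small $\tau>0$ changes $G$ by $\psi''(0)\tau^2/2+O(\tau^3)<0$, a contradiction.

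(c) *The vector $p$ has the required form.* The value of $\psi'$ is the same at all positive coordinates, so they take at most two values. If two values occur, the smaller one $r$ satisfies $\psi''(r)<0$. It cannot be repeated, since replacing $(r,r)$ by $(r+\tau,r-\tau)$ would change $G$ by $\psi''(r)\tau^2+O(\tau^3)<0$.

So $p$ has $k$ equal positive coordinates and at most one smaller positive coordinate. By (b), $1/(k+1)<s\le1/k$. By (a), either $k=3$, or $k=4$ and there is no smaller positive coordinate. In both cases $p$ has the required form. □

**THEOREM 4.1.**

(i) *Suppose that $X$ is a Hilbert space and (A1)–(A6) hold. Then every weak solution $x$ at which (L) and (P) hold satisfies $g_1(x)\ge-\kappa\ell$.*

(ii) *For each $N\ge4$, there is an affine Pareto problem on the Euclidean unit ball of $\mathbb R^{N+1}$ that satisfies (A1)–(A6), satisfies (L) and (P) at every point with $\ell=1$, and has $g_1\le-\sqrt{\kappa^2-1/N}$ everywhere.*

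(iii) *On the same ball there is a (VVI) with the Pareto order and constant $K$ and $Q$, satisfying (A1)–(A6), for which $0$ is a weak solution, (L) and (P) hold at $0$ with $a=0$ and $\ell=1$, and $g_1(0)\le-\sqrt{\kappa^2-1/N}$.*

*Proof.* (i) After rescaling the norm, we may assume $L=1$ and $R\le\ell$. Apply Lemma 2.2. For $\omega,\omega'\in\Omega$, let $v(\omega,\omega')$ be a subgradient of $h(\lambda_\omega,z_{\omega'},\cdot)$ at $a$. Its norm is at most $1$, and (P) gives

$$h(\lambda_\omega,z_{\omega'},y)\ge\langle v(\omega,\omega'),y-a\rangle.$$

Put $w(\omega,\omega')=\frac12(v(\omega,\omega')+v(\omega',\omega))$. For $p\in\Sigma_4$ and independent samples $\omega_1,\dots,\omega_4$, define

$$U=\sum_ip_i^2d_{\omega_i}+\sum_{i\ne j}p_ip_jw(\omega_i,\omega_j).$$

Taking the infimum over $y$ in (3), and then expectations, we obtain

$$g_1(x)\ge-\varepsilon-\ell\,\mathbb E\|U\|. \tag{8}$$

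Now use the Hoeffding decomposition

$$w(\omega,\omega')=w_0+w_1(\omega)+w_1(\omega')+w_2(\omega,\omega'),$$

where $w_0=\mathbb Ew$ and $w_1(\omega)=\mathbb E_{\omega'}w(\omega,\omega')-w_0$. The function $w_1$ has mean zero, and $w_2$ has mean zero in each variable separately. Let $\beta=(\mathbb E\|w_1\|^2)^{1/2}$. Orthogonality gives

$$\|w_0\|^2+2\beta^2+\mathbb E\|w_2\|^2=\mathbb E\|w\|^2\le1. \tag{9}$$

Moreover,

$$U=(1-S_2)w_0+\sum_i\Big(p_i^2d_{\omega_i}+2p_i(1-p_i)w_1(\omega_i)\Big)+\sum_{i<j}2p_ip_jw_2(\omega_i,\omega_j).$$

The constant term and the individual summands of the two sums are pairwise orthogonal in $L^2(\Omega^4;X)$. Since $\mathbb E\|d\|^2\le1$, the $i$th summand of the first sum has $L^2$-norm at most $p_i^2+2\beta p_i(1-p_i)$. Also

$$\sum_{i<j}(2p_ip_j)^2\le\Big(\sum_{i<j}2p_ip_j\Big)^2=(1-S_2)^2.$$

Together with (9), these facts give $\mathbb E\|U\|^2\le G(\beta,p)$.

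The number $\beta\in[0,1/\sqrt2]$ does not depend on $p$. By (7), some $p=p(t)$ therefore gives $\mathbb E\|U\|\le\kappa$. Insert this in (8) and let $\varepsilon\to0$.

(ii) Let $\beta=\beta_*$ and $\alpha=\sqrt{1-2\beta^2}$. Let $b_0,\dots,b_N$ be an orthonormal basis of $\mathbb R^{N+1}$, and let $\Pi$ be the orthogonal projection onto $(b_1+\dots+b_N)^\perp$. For $1\le i,j\le N$, define unit vectors

$$v_{ii}=b_i,\qquad v_{ij}=\alpha b_0+\beta(b_i+b_j)\quad(i\ne j),$$

and operators $z^j:\mathbb R^{N+1}\to\mathbb R^N$ by $(z^jy)_i=\langle\Pi v_{ij},y\rangle$. Let $E$ be the unit ball, $D=\operatorname{conv}\{z^1,\dots,z^N\}$ and $F(z,y)=zy$.

Conditions (L) and (P) hold with $a=0$ and $L=R=1$. Since $\sum_i\Pi v_{ii}=0$,

$$\text{for every }y\text{ there is }i\text{ with }(z^iy)_i\ge0. \tag{10}$$

This gives (A4).

Let $\lambda,\mu\in\Sigma_N$, $z=\sum_j\mu_jz^j$ and $p_i=\sqrt{\lambda_i\mu_i}$. Then $\min_{y\in E}\sum_i\lambda_iF_i(z,y)=-\|\Pi v\|$, where

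$$v=\sum_{i,j}\lambda_i\mu_jv_{ij}=\alpha(1-S_2(p))b_0+\sum_{i=1}^N\rho_ib_i,\qquad\rho_i=\beta(\lambda_i+\mu_i)+(1-2\beta)p_i^2.$$

We have $S_1(p)\le1$, $\rho_i\ge p_i^2+2\beta p_i(1-p_i)\ge0$ and $\sum_i\rho_i\le1$. By Lemma 4.2,

$$\|\Pi v\|^2=\|v\|^2-\frac1N\Big(\sum_i\rho_i\Big)^2\ge G(\beta_*,p)-\frac1N\ge\kappa^2-\frac1N.$$

The conclusion follows from (2).

(iii) Keep $E$ and $D$, and let $F(x,z,y)=z(y-x)$. Conditions (A1)–(A6) are immediate. At $x=0$ the data coincide with those of (ii), and (10) says that $0$ is a weak solution. □

*Remark* 4.1. Part (iii) concerns the gap at a given weak solution. Other points of the ball may solve the (VVI). In part (ii), no point is a solution.

*Remark* 4.2. The proof also gives a geometric statement. Let $\Phi$ map a product of two convex sets into the unit ball of a Hilbert space, and let it be affine in each variable. If the convex hull of its range contains $0$, then the range contains a point of norm at most $\kappa$. To see this, write $0=\mathbb E\,\Phi(\lambda_\omega,z_\omega)$ and take $d_\omega=\Phi(\lambda_\omega,z_\omega)$ and $v(\omega,\omega')=\Phi(\lambda_\omega,z_{\omega'})$. Then $U$ lies in the range. The mappings $(\lambda,\mu)\mapsto\Pi v$ of part (ii) show that $\kappa$ cannot be decreased.

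## 5. Gap Bounds for (GVQEP1) in Banach Spaces

Finally, we identify the spaces in which concavity improves the trivial estimate.

**DEFINITION 5.1.** *For a Banach space $X$, let $\delta_X(M,\ell)$ be the supremum of $\inf_{x\in\tilde K}(-g_1(x))$ over all problems in $X$ that satisfy (A1)–(A6) and satisfy (L) and (M) throughout $\tilde K$. The spaces $V$ and $Z$ and the cones are arbitrary.*

By Theorem 3.1, $\delta_X=\Delta$ when $X$ is an infinite-dimensional Hilbert space. We say that $X$ has *nontrivial type* if it has Rademacher type $q$ for some $q>1$. We need the following classical facts (see Ref. [4], Chapters 13 and 19, and Ref. [9], Chapter 9).

(a) (Dvoretzky) Every infinite-dimensional Banach space contains $(1+\tau)$-isomorphic copies of $\ell_2^n$, for all $n$ and $\tau>0$.

(b) (Pisier) A Banach space without nontrivial type contains $(1+\tau)$-isomorphic copies of $\ell_1^n$, for all $n$ and $\tau>0$.

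(c) (Giesy, Pisier) If $X$ has nontrivial type, then so does $X^*$. Thus there are $q>1$ and $T<\infty$ such that $\mathbb E\|\sum_iY_i\|\le T(\sum_i\mathbb E\|Y_i\|^q)^{1/q}$ for all finite families of independent, mean-zero, finitely valued random vectors $Y_i$ in $X^*$.

**THEOREM 5.1.** *Let $X$ be an infinite-dimensional Banach space and $M,\ell>0$. Then:*

(i) *$\Delta(M,\ell)\le\delta_X(M,\ell)\le\min\{M,\ell\}$;*

(ii) *if $X$ has nontrivial type, then $\delta_X(M,\ell)<M$;*

(iii) *otherwise, $\delta_X(M,\ell)=\min\{M,\ell\}$.*

*In particular, for $M\le\ell$, the upper bound in (i) is strict if and only if $X$ has nontrivial type.*

*Proof.* We first note that examples can be transported. Consider an affine Pareto problem in a finite-dimensional normed space $Y$, and a linear map $J:Y\to X$ with $\|y\|\le\|Jy\|\le(1+\tau)\|y\|$. Replace $E$ by $JE$ and $F(z,y)$ by $F(z,J^{-1}y)/(1+\tau)$. This preserves (A1)–(A6), (L) and (M), with the same $M$ and $\ell$, and it divides $g_1$ by $1+\tau$.

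(i) The lower bound follows from (a) and Theorem 3.1(ii). For the upper bound, let $x$ be a weak solution, which exists by Theorem 2.1. Condition (M) gives $g_1(x)\ge-M$. Some $z\in Q(x)$ has $\phi(x,z,a)\ge0$, and then (L) gives $g_1(x)\ge-\ell$.

(ii) Since $\|d_\omega\|\le2L$, fact (c) and inequality (4), applied at a weak solution, give

$$\delta_X(M,\ell)\le M-\frac Mk+2T\ell\,k^{1/q-2},\quad\forall k\ge1.$$

As $q>1$, the right side is less than $M$ for large $k$.

(iii) Let $m=\min\{M,\ell\}$, let $N$ be even, and let $I$ be the set of $\sigma\in\{-1,1\}^N$ with $\sum_i\sigma_i=0$. Let $E$ be the unit ball of $\ell_1(I)$, let $D=\Sigma_N$, and put

$$f_i(y)=\sum_{\sigma\in I}\sigma_iy_\sigma,\qquad F_i(z,y)=m\big(z_i(1+f_i(y))-1\big).$$

Since $|f_i(y)|\le\|y\|_1$, condition (M) holds, and (L) holds with $a=0$, $L=m$ and $R=1$. Since $\sum_if_i=0$, condition (A4) holds as it does for (5).

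Given $z\in D$, choose $\sigma\in I$ equal to $-1$ at the positions of $N/2$ largest coordinates of $z$. Each remaining coordinate of $z$ is at most $2/N$. At the unit vector $y$ indexed by $\sigma$, we therefore have $F_i(z,y)\le m(4/N-1)$ for all $i$. Hence $g_1\le-m(1-4/N)$ on $E$. Transport this problem to $X$ by (b), and let $\tau\to0$ and $N\to\infty$. □
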